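# The Price of Asynchronous Local Updates in Fair Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fair vertical federated learning algorithm of Liu et al. lets each active party make between 1 and $Q$ local updates per round and has an $O(\delta^{-4})$ round bound. We determine how far tuning can improve this algorithm on smooth nonconvex-concave problems with multipliers in a box. We allow every constant tuning, and every nonincreasing schedule of primal steps and regularization that has a constant dual step and suitably bounded initial steps. For every $Q\ge2$, the best worst-case round complexity is $\Theta(Q\delta^{-4})$. When all parties make the same fixed number of updates, it is $\Theta(\delta^{-3})$. For Lagrangians of a smooth two-sided constraint with tolerance at least $\delta^{1/4}$, the two rates are $\Theta(Q\delta^{-3})$ and $\Theta(\delta^{-5/2})$. These are special cases of matching bounds for any range of update counts. The loss is caused by parametric resonance, which we also exhibit in a convex fair logistic regression with four samples.

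**Index Terms:** vertical federated learning, fairness, min-max optimization, lower bounds

## 1 Introduction

In vertical federated learning (VFL), several organizations hold different features of the same subjects and train one model together. Liu et al. [1] make this model fair by constraining the difference of equal opportunities (DEO) [2]. Their parties descend on a Lagrangian, while a server ascends on its regularized multipliers. An active party may update up to $Q$ times per round, and a passive party updates once.

Suppose, for example, that a bank's machine completes two updates per round when it is idle and one when it is busy. The optional second update looks harmless, because it is another descent step on the same function. Yet the guarantee in [1] grows at least as fast as $(KQ)^4\delta^{-4}$ for $K$ parties. That paper closes by asking for theoretical evidence of a gain from asynchronous updates.

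Two difficulties arise in deciding whether the guarantee can be improved. First, an example that is slow under the prescribed step sizes says nothing about larger ones. Second, a schedule can take large steps early and stable steps late, so instability under one constant tuning is not enough.

We make three contributions, for the problem classes and schedules defined in Section 3. First, we prove a lower bound for all these schedules. It shows that the exponent 4 cannot be improved once $Q\ge2$. Second, we prove matching upper bounds that are independent of $K$. Thus one optional update raises the optimal complexity from $\delta^{-3}$ to $\delta^{-4}$, and local updates never gain more than a constant factor in the worst case. Rescaling each party's displacement removes the loss. Finally, we show that the same mechanism operates in fair logistic regression.

Section 2 reviews related works and Section 3 formulates the problem. Section 4 states the main results, Section 5 gives the logistic example, and Section 6 concludes. The proofs are in the appendices.

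## 2 Related Works

### 2.1 Nonconvex-Concave Optimization

For $Q=1$, the algorithm of [1] is the alternating gradient projection method of Xu et al. [3], who proved an $O(\delta^{-4})$ bound. The closest lower bound is the $\Omega(\delta^{-4})$ bound of Li et al. [4] for that method. It assumes the prescribed primal step of order $\delta^2$. Our results show that this prescription is avoidable for $Q=1$, whereas the rate $\delta^{-4}$ is unavoidable for $Q\ge2$.

A single-loop $O(\delta^{-3})$ bound is known for objectives that are linear in the multiplier [5]. Other algorithms attain $\tilde O(\delta^{-5/2})$ on the general class [6], and optimal oracle complexities are studied in [7], [8]. Our lower bounds concern the algorithm of [1], not arbitrary protocols.

### 2.2 Local Updates and VFL

FedBCD [9] uses local updates in unconstrained VFL, and [10] gives round lower bounds for convex feature-partitioned problems. In horizontal federated learning, unequal update counts change the objective being solved, and normalization corrects this [11], [12]. Our effect is different. The counts leave the equilibria in place but make them unstable.

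We borrow several ideas:

- Switching between stable oscillators can cause instability [13].
- Alternating descent-ascent conserves a quadratic form on bilinear games [14].
- Negative primal curvature restricts the ratio of the step sizes [15].
- Squared velocities serve as Lyapunov functions for primal-dual flows [16].
- Gradient descent can be delayed near unstable critical points [17].

## 3 Problem Formulation

### 3.1 Basic Setup

Party $k$ owns block $k$ of $\theta\in\mathbb R^m$. The server owns $\lambda\in\Lambda=[0,1]^2$, and $\Pi$ denotes projection onto $\Lambda$. The algorithm in [1] projects onto $\mathbb R_+^2$, and its guarantee depends on the largest multiplier encountered. As in [3], we impose a bound through the domain instead. Put $\Phi(\theta)=\max_{\lambda\in\Lambda}f(\theta,\lambda)$.

**Definition 1 (Problem classes).** The class $\mathcal F$ consists of the continuously differentiable functions $f$ on $\mathbb R^m\times\mathbb R^2$, for any $m$ and any partition into blocks, such that:

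1. $f(\theta,\cdot)$ is concave with a 1-Lipschitz gradient;
2. on $\mathbb R^m\times\Lambda$, both $\nabla_\theta f$ and $\nabla_\lambda f$ are 1-Lipschitz in each argument;
3. $\|\nabla_\theta f(0,0)\|$, $\Phi(0)-f(0,0)$ and $f(0,0)-\inf\Phi$ are at most 1.

The subclass $\mathcal F_L$ consists of the Lagrangians
$$f=L(\theta)+\lambda_1(D(\theta)-\varepsilon)-\lambda_2(D(\theta)+\varepsilon)\tag{1}$$
in $\mathcal F$, with arbitrary smooth $L,D$ and any tolerance $\varepsilon\ge\delta^{1/4}$.

In fair VFL, $L$ is the training loss and $|D|$ is the DEO.

### 3.2 The Asynchronous Algorithm

Fix integers $1\le P\le Q$ and start at $(\theta_0,\lambda_0)=(0,0)$. In round $t$, each party makes between $P$ and $Q$ gradient steps of size $\alpha_t>0$ on its own block, with $\lambda_t$ and the other blocks frozen. The new blocks form $\theta_{t+1}$. The server then sets
$$\lambda_{t+1}=\Pi\big(\lambda_t+\beta[\nabla_\lambda f(\theta_{t+1},\lambda_t)-c_t\lambda_t]\big),$$
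where $\beta>0$ and $c_t\ge0$. Assumption 1 of [1] is the case $P=1$, and their $\eta_t$ is $1/\alpha_t$. Write
$$a_t=Q\alpha_t,\qquad \hat\beta=\max\{1,\beta\},\qquad \rho=1-\frac PQ,\qquad M=\frac1\delta+\frac{\rho^2}{\delta^2}.$$

**Definition 2 (Admissible schedule).** A schedule is admissible if either

- $\alpha_t$ and $c_t$ are constant, or
- both are nonincreasing and $a_0\hat\beta\le16$.

The schedule may depend on $\delta$, $P$ and $Q$.

We measure stationarity by
$$R_t=\|\nabla_\theta f(\theta_t,\lambda_t)\|+\|\lambda_t-\Pi(\lambda_t+\nabla_\lambda f(\theta_t,\lambda_t))\|,\qquad T(\delta)=\min\{t:R_t\le\delta\}.$$
This measure does not depend on the step sizes. When $a_t\le1/8$ and $\beta\le1$, the stationarity gap of [1] is at least $R_t/2$. This follows from Lemma 1 and the monotonicity of the gradient mapping in its step, so our lower bounds also apply to that gap.

Let $T^*(\mathcal F)$ be the infimum over admissible schedules of the supremum of $T(\delta)$ over $f\in\mathcal F$ and all update counts. Define $T^*(\mathcal F_L)$ in the same way.

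## 4 Main Results

### 4.1 Resonance from Local Updates

We first describe the mechanism informally. On $f=(\lambda-\frac12)x$, the iterates circle the solution at frequency about $\sqrt{a\beta}$. Suppose that the party is fast while $|x|$ grows and slow while $|x|$ shrinks. The amplitude then grows at a rate of order $\rho\sqrt{a\beta}$.

Regularization damps the amplitude at rate $\beta c$, and accuracy requires $c\lesssim\delta$. Stability therefore forces $a\lesssim\beta\delta^2/\rho^2$. Such small steps are slow on a long, gentle slope.

To handle changing schedules, we add two coordinates that wait near unstable critical points. One starts the oscillator when the regularization becomes weak. The other starts down the slope when the step becomes small.

### 4.2 Lower Bound

In this section, $\delta$ is smaller than an absolute constant and all implied constants are absolute.

**Theorem 1 (Lower Bound).** For every $P\le Q$ and every admissible schedule, there are $f\in\mathcal F_L$ and update counts such that
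$$T(\delta)=\Omega\!\left(\frac{Q}{P\delta^2}\max\Big\{\hat\beta,\frac{M}{\hat\beta}\Big\}\right).$$
The instance has at most three parties, each with one coordinate. If $\beta\ge2$, there is also $f\in\mathcal F$ with $T(\delta)=\infty$.

In particular, when $P=1$, $Q\ge2$ and $\beta=O(1)$, Lagrangians already require $\Omega(Q\delta^{-4})$ rounds. These hard Lagrangians use only one side of the constraint.

### 4.3 Convergence Analysis

**Theorem 2 (Matching Guarantee).** Take $\beta=1/4$ for $\mathcal F$, or $\beta=\sqrt M$ for $\mathcal F_L$. Set $c_t=\delta/4$ and $a_t=\kappa\beta/M$, where $\kappa>0$ is a sufficiently small absolute constant. For every instance in the class and all update counts, the total number of rounds with $R_t>\delta$ is
$$O\!\left(\frac{QM}{P\beta\delta^2}\right).$$

The two theorems give the optimal complexity.

**Corollary 1.** For all $1\le P\le Q$,
$$T^*(\mathcal F)=\Theta\Big(\frac QP\big(\delta^{-3}+\rho^2\delta^{-4}\big)\Big),\qquad T^*(\mathcal F_L)=\Theta\Big(\frac QP\big(\delta^{-5/2}+\rho\,\delta^{-3}\big)\Big).$$

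| Class | Equal counts, $P=Q$ | Model of [1], $P=1$ and $Q\ge2$ |
|---|---|---|
| $\mathcal F$ | $\Theta(\delta^{-3})$ | $\Theta(Q\delta^{-4})$ |
| $\mathcal F_L$ | $\Theta(\delta^{-5/2})$ | $\Theta(Q\delta^{-3})$ |

Variation in the counts is therefore harmless exactly when $\rho=O(\sqrt\delta)$. A normalization in the spirit of [11], [12] removes its cost.

**Corollary 2.** Suppose that a party that made $q$ updates multiplies its displacement by $Q/q$ before the round ends. Then Theorem 2 holds with $\rho$ replaced by 0 and $Q/P$ by 1, for arbitrary counts in $\{1,\dots,Q\}$.

## 5 A Fair Logistic Regression Example

The instances of Theorem 1 are general smooth Lagrangians. We now use the logistic model of [1], with its projection onto $\mathbb R_+^2$, its ridge parameter $2/n$, and its tolerance $\varepsilon=10^{-3}$.

One active party holds one feature. The four (feature, label, group) triples are
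$$(1,+1,a),\quad(-1,+1,a),\quad(0,+1,b),\quad(-1,-1,b).$$
With $l(\theta)=\log(1+e^{-\theta})$, they give
$$L(\theta)=\tfrac14\big(2l(\theta)+l(-\theta)+\log2+\theta^2\big),\qquad D(\theta)=\log\cosh(\theta/2).$$
The objective is strongly convex, the constraint is convex, and $\theta=0$ is strictly feasible.

**Theorem 3.** Let $P=1$, $Q\ge2$ and $\alpha,\beta,c>0$. Let $\alpha_t=\alpha(t+1)^{-p}$ and $c_t=c(t+1)^{-\gamma}$, where $0<p<2\min\{\gamma,1\}$. On this dataset, some sequence of update counts gives
$$\liminf_{t\to\infty}t^{p/2}R_t>0.$$

The analysis in [1] uses $\gamma=1/4$ and requires $\eta_t\gtrsim\sqrt t$. If $\eta_t$ grows with any smaller positive exponent, the residual on this example can stay above every fixed multiple of $t^{-1/4}$ in all sufficiently late rounds.

## 6 Conclusion

We determined the best worst-case round complexity of asynchronous regularized descent-ascent over admissible schedules, up to absolute constants. For $Q\ge2$, the exponent 4 in [1] is optimal on $\mathcal F$. On $\mathcal F_L$, a large dual step lowers it to 3 and no further. Both rates are polynomially worse than those with equal counts.

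Our results do not cover nonmonotone or adaptive schedules, or a varying dual step. The complexity under random update counts also remains open.

## Appendix A: Supporting Lemmas and Their Proofs

Throughout the appendices, $C$ denotes absolute constants. Lemmas 1–4 support Theorem 2, and Lemma 5 supports Theorems 1 and 3.

**Notation for Lemmas 1–4.** Use the tuning of Theorem 2. Put $\ell=1$ for $\mathcal F$ and $\ell=0$ for $\mathcal F_L$, and let $r=\rho+2a$. Since $r\le2\delta\sqrt M$,
$$\beta(\ell+c)\le\tfrac12,\quad a\le\kappa\sqrt\delta,\quad a\beta\le\kappa,\quad a\le4\kappa\beta c,\quad r\sqrt{a\beta}\le8\sqrt\kappa\,\beta c.\tag{2}$$
Let $\tilde f=f-\frac c2\|\lambda\|^2$, and define
$$g_t=\nabla_\theta f(\theta_t,\lambda_t),\quad u_t=\theta_{t+1}-\theta_t,\quad v_t=\lambda_t-\lambda_{t-1},\quad d_t=-\langle g_t,u_t\rangle.$$
The dual update reads
$$v_t/\beta+n_t=\nabla_\lambda\tilde f(\theta_t,\lambda_{t-1}),\tag{3}$$
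where $n_t$ lies in the normal cone of $\Lambda$ at $\lambda_t$. Hence $h_t=\nabla_\lambda\tilde f(\theta_t,\lambda_t)-n_t$ satisfies $\|h_t\|\le\frac32\|v_t\|/\beta$. For a horizon $T$, put
$$\mathcal D=\sum_{t=0}^{T-1}d_t,\qquad \mathcal V=\sum_{t=1}^T\frac{\|v_t\|^2}{\beta}+\frac{\|v_T\|^2}{\beta^2c}.$$

**Lemma 1 (Local Updates).** Whenever $a\le1/8$,
$$d_t\ge\tfrac34P\alpha\|g_t\|^2,\qquad \|u_t\|^2\le3ad_t,\qquad \|u_t+ag_t\|\le ra\|g_t\|.$$

*Proof.* A local step changes the block gradient by at most $\alpha$ times its norm. After $q$ steps, the displacement of block $k$ is therefore $-q\alpha(g_t^k+e^k)$, where
$$\|e^k\|\le((1+\alpha)^q-1)\|g_t^k\|\le2a\|g_t^k\|.$$
The three inequalities follow block by block. ∎

**Lemma 2 (Initial Phase).** Let $N=\lceil1/(\beta c)\rceil+1$. For $t\le N$, we have $\|g_t\|\le C$ and $\tilde f(\theta_t,\lambda_t)\le f(0,0)+C$. Moreover,
$$\sum_{t=1}^N\big(\|v_t\|^2/\beta+\langle n_t,v_t\rangle\big)\le C.$$
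In particular, the summand is at most $C\beta c$ at some $t_*\in\{2,\dots,N\}$.

*Proof.* We have $\|g_t\|\le3+\|\theta_t\|$, $\|u_t\|\le3a\|g_t\|$ and $aN\le1$. Thus $\theta_t$ and $g_t$ stay bounded, and $f(\theta_t,\lambda_t)\le\Phi(0)+C$.

The first $N$ primal phases decrease $\tilde f$ by at most $CaN\le C$ in total. By (2) and (3), dual step $t$ increases it by at least $\frac34\|v_t\|^2/\beta+\langle n_t,v_t\rangle$. Both terms are nonnegative, so summing proves the claim. ∎

**Lemma 3 (Primal Progress).** $\mathcal D\le C(1+\mathcal V)$.

*Proof.* By Lemma 1, primal phase $t$ decreases $\tilde f$ by at least $\frac34d_t$. For $t\ge1$, concavity and $\langle n_t,v_{t+1}\rangle\le0$ bound the next dual increase by
$$(\|h_t\|+\|u_t\|)\|v_{t+1}\|\le C\frac{\|v_t\|^2+\|v_{t+1}\|^2}{\beta}+3a\beta d_t.$$
Strong concavity gives $\tilde f(\theta_T,\lambda_T)\ge\Phi(\theta_T)-c-\|h_T\|^2/(2c)$. Sum from $t=1$, and use Lemma 2, $a\beta\le\kappa$ and $\inf\Phi\ge f(0,0)-1$. ∎

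**Lemma 4 (Dual Movement).** For $T>N$, we have $\mathcal V\le C+C\sqrt\kappa(\mathcal D+\mathcal V)$.

*Proof.* Call a quantity *negligible* if it is at most $C\beta c\,(1+\sqrt\kappa(\mathcal D+\mathcal V))$. By (2), the quantities $a$, $a\mathcal D$ and $r\sqrt{a\beta\mathcal D\mathcal V}$ are negligible. Unless otherwise indicated, sums run over $t_*\le t<T$. By Lemma 2, it suffices to show that
$$\|v_T\|^2/\beta+c\sum\|v_{t+1}\|^2\quad\text{is negligible.}\tag{4}$$
Define
$$F_t=\nabla_\lambda f(\theta_{t+1},\lambda_t)-\nabla_\lambda f(\theta_t,\lambda_t),\qquad \psi_t=f(\cdot,\lambda_t)-f(\cdot,\lambda_{t-1}),$$
and put $m_t=\psi_{t+1}(\theta_{t+1})-\psi_{t+1}(\theta_t)$.

*Step 1: an energy inequality.* Let
$$B_t(\lambda',\lambda)=\tilde f(\theta_t,\lambda)+\langle\nabla_\lambda\tilde f(\theta_t,\lambda),\lambda'-\lambda\rangle-\tilde f(\theta_t,\lambda'),$$
and let $y_t=\nabla_\lambda\tilde f(\theta_t,\lambda_t)-\nabla_\lambda\tilde f(\theta_t,\lambda_{t-1})$. Subtract consecutive instances of (3). Monotonicity of the normal cone gives
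$$\langle v_{t+1}-v_t,v_{t+1}\rangle/\beta\le\langle F_t+y_t,v_{t+1}\rangle.$$
Applying Young's inequality to $\langle y_t,v_{t+1}-v_t\rangle$ yields
$$\frac{\|v_{t+1}\|^2-\|v_t\|^2}{2\beta}\le\langle F_t,v_{t+1}\rangle+\langle y_t,v_t\rangle+\frac\beta2\|y_t\|^2.$$
The three terms on the right satisfy
$$\begin{aligned}
\langle F_t,v_{t+1}\rangle&=m_t+B_{t+1}(\lambda_{t+1},\lambda_t)-B_t(\lambda_{t+1},\lambda_t),\\
\langle y_t,v_t\rangle&=-B_t(\lambda_t,\lambda_{t-1})-B_t(\lambda_{t-1},\lambda_t),\\
\tfrac\beta2\|y_t\|^2&\le\frac{\|y_t\|^2}{2(\ell+c)}\le B_t(\lambda_{t-1},\lambda_t).
\end{aligned}$$
The last inequality is the standard bound for smooth convex functions [18, Theorem 2.1.5].

Put $W_t=\|v_t\|^2/(2\beta)-B_t(\lambda_t,\lambda_{t-1})$. It lies between $\|v_t\|^2/(4\beta)$ and $\|v_t\|^2/(2\beta)$. Since $B_t(\lambda_{t+1},\lambda_t)\ge\frac c2\|v_{t+1}\|^2$, we obtain
$$W_{t+1}-W_t+\tfrac c2\|v_{t+1}\|^2\le m_t.$$
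Thus (4) holds whenever $\sum m_t$ is negligible. This settles the case $\rho>1/4$, because
$$\sum m_t\le\sum\|u_t\|\|v_{t+1}\|\le\sqrt{3a\beta\mathcal D\mathcal V}.$$

*Step 2: cancellation when $\rho\le1/4$.* Now $a\|g_t\|^2\le2d_t$. The gradient of $\psi_t$ is 2-Lipschitz, and $\nabla\psi_t(\theta_t)=g_t-g_{t-1}+O(\|u_{t-1}\|)$. Also $\|g_t-g_{t-1}\|\le\|u_{t-1}\|+\|v_t\|$. For $j\in\{t-1,t\}$, Lemma 1 therefore gives
$$\psi_t(\theta_{j+1})-\psi_t(\theta_j)=-a\langle g_t-g_{t-1},g_j\rangle+O\big(a(d_{t-1}+d_j)+r\sqrt{ad_j}\,\|v_t\|\big).\tag{5}$$
The errors have a negligible sum by Cauchy–Schwarz. Up to these errors,
$$m_t=\tfrac a2\big(\|g_t\|^2-\|g_{t+1}\|^2+\|g_{t+1}-g_t\|^2\big).$$
The right side sums to at most $Ca+3a^2\mathcal D+a\beta\mathcal V$. For $\mathcal F$ we have $a\le\kappa c$, so this is negligible.

*Step 3: the class $\mathcal F_L$ with $\rho\le1/4$.* Let $\mu=1-\beta c$ and $\bar v_t=v_t+v_{t+1}$. Since $f$ is affine in $\lambda$,
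$$\beta F_t=v_{t+1}-\mu v_t+\beta(n_{t+1}-n_t).\tag{6}$$
Taking the inner product with $\bar v_t/\beta$ gives
$$\Big(\frac1\beta-\frac c2\Big)\big(\|v_{t+1}\|^2-\|v_t\|^2\big)+\frac c2\|\bar v_t\|^2=\langle F_t,\bar v_t\rangle+\langle n_t-n_{t+1},\bar v_t\rangle.\tag{7}$$
By (5), $\langle F_t,\bar v_t\rangle$ equals $a\langle g_t,g_{t-1}\rangle-a\langle g_{t+1},g_t\rangle$, up to errors with a negligible sum. This expression telescopes. Its initial term is $O(a)$, and its final term satisfies
$$-a\langle g_T,g_{T-1}\rangle\le\tfrac a4\|g_T-g_{T-1}\|^2\le\frac{\|v_T\|^2}{4\beta}+a\mathcal D.$$
For the normal terms, use $\langle n_t,v_{t+1}\rangle\le0$ and $\langle n_T,\bar v_{T-1}\rangle\ge0$. Summation by parts gives
$$\sum\langle n_t-n_{t+1},\bar v_t\rangle\le\langle n_{t_*},v_{t_*}\rangle-\sum_{t=t_*}^{T-2}\langle n_{t+1},v_t\rangle.\tag{8}$$

We claim that (8) is negligible. Fix $t$, and let $I$ be the set of coordinates in which $n_{t+1}v_t<0$. Consider such a coordinate with $v_t>0$; the other sign is symmetric. In this coordinate,
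$$n_t\ge0,\qquad n_{t-1}\le0,\qquad v_{t+1}=-\lambda_t,\qquad \mu v_{t-1}\le\lambda_t.$$
Equation (6) then gives
$$\beta(F_{t-1}-F_t)=(1+\mu)v_t-\mu v_{t-1}-v_{t+1}+\beta(2n_t-n_{t-1}-n_{t+1})\ge v_t-\beta n_{t+1}.$$
Multiplying by $v_t/\beta$ and summing over $I$, we obtain
$$-\langle n_{t+1},v_t\rangle\le\|F_t-F_{t-1}\|\|v_t\|-\|v_t^I\|^2/\beta.$$
Taylor expansion at $\theta_t$ shows that
$$\|F_t-F_{t-1}\|\le\|u_t-u_{t-1}\|+C(\|u_t\|^2+\|u_{t-1}\|^2).$$
By Lemma 1 and $\|v_t\|\le\sqrt2$, it follows that
$$-\langle n_{t+1},v_t\rangle\le a\|v_t\|^2-\|v_t^I\|^2/\beta+\text{errors of the form in (5)}.$$
There are three cases.

- If $I$ is empty, the left side is nonpositive.
- If $I$ is nonempty and $v_t$ has one nonzero coordinate, the first two terms on the right have a nonpositive sum.
- Suppose that both coordinates of $v_t$ are nonzero. Since $\beta\varepsilon\ge2$, a positive first multiplier implies $D>\varepsilon/2$ in that round, and a positive second multiplier implies $D<-\varepsilon/2$. Hence $\|u_{t-1}\|\ge\varepsilon$, and $a\|v_t\|^2\le2a\le\varepsilon^2\le3ad_{t-1}$.

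This proves the claim. Summing (7) now shows that $\|v_T\|^2/\beta+c\sum\|\bar v_t\|^2$ is negligible.

Finally, the inner product of (6) with $v_{t+1}$ gives $\|v_{t+1}\|\le\|\bar v_t\|+\beta\|u_t\|$. Since $c\beta^2\sum\|u_t\|^2\le3\kappa\beta c\mathcal D$, statement (4) follows. ∎

**Notation for Lemma 5.** Let $z=(X,Y)$ have polar angle $\varphi$. The map
$$S_\omega z=(X-\omega Y,\;Y+\omega(X-\omega Y))$$
preserves $E_\omega(z)=X^2+Y^2-\omega XY$. We consider two perturbations:

- *switching*, with $b(z)=Y\mathbf 1\{XY>0\}$;
- *curvature*, with $b(z)=X$.

Put $\pi_b(\varphi)=Xb(z)/\|z\|^2$. This function equals $(\sin\varphi\cos\varphi)_+$ or $\cos^2\varphi$, and its mean $\bar\pi_b$ is $1/(2\pi)$ or $1/2$. The function $G(\varphi)=\int_0^\varphi(\bar\pi_b-\pi_b)$ is periodic and has a Lipschitz derivative. Define
$$V_{\omega,\sigma}(z)=\tfrac12\log E_\omega(z)+\sigma G(\varphi).$$
For $\omega,\sigma\in[0,1]$, it differs from $\log\|z\|$ by at most an absolute constant.

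**Lemma 5 (Increasing Potential).** There is an absolute $\xi>0$ with the following property. Suppose that $0<\sigma\le s\le1/2$, $0<s\omega\le\xi\sigma$, $z\ne0$, and
$$z'=S_\omega z+s\omega(b(z),0)+e,\qquad\|e\|\le\xi\sigma\omega\|z\|.$$
Then $V_{\omega,\sigma}(z')\ge V_{\omega,\sigma}(z)+\xi\sigma\omega$.

*Proof.* By homogeneity, take $\|z\|=1$. Note that $\omega\le\xi$. Since $S_\omega$ preserves $E_\omega$, the logarithmic term changes by
$$s\omega\pi_b+O(s\omega^2+\|e\|)\ge\sigma\omega(\pi_b-C\xi).$$
The angle changes by $\omega(\nu+O(\xi))$, where $\nu=1-sYb(z)$. The total change is therefore at least
$$\sigma\omega\big[\pi_b+(\bar\pi_b-\pi_b)\nu-C\xi\big].$$
For switching, $\nu\in[1/2,1]$, so $\pi_b(1-\nu)+\bar\pi_b\nu\ge1/(4\pi)$. For curvature, the same expression equals $\frac12+(1-\nu)(\pi_b-\frac12)\ge\frac38$. A sufficiently small $\xi$ completes the proof. ∎

## Appendix B: Proof of Theorem 1

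If $\beta\ge2$, take $f=\lambda_1/2-\lambda_1^2/2$. The first multiplier alternates between 0 and 1, and $R_t=1/2$ forever. This proves the last assertion.

The other instances have the form $L(\theta)+\lambda\Gamma(\theta)$, with a scalar $\lambda\in[0,1]$ and a $\frac12$-Lipschitz $\Gamma$. To write one in the form (1), set $D=\Gamma+\varepsilon$. Take $\varepsilon$ so large that $D\ge-\varepsilon$ at all iterates up to the claimed lower bound. The second multiplier then stays at zero and contributes nothing to $R_t$.

**Step 1: large constant steps.** Suppose that the schedule is constant and $a\hat\beta>16$. Let every party make $Q$ updates.

- If $\alpha\ge2$, use $f=(\theta-1)^2/2$. The gradient norm never decreases.
- If $\alpha<2$ and $a\ge6$, use three parties and $f=(\theta^1+\theta^2+\theta^3-1)^2/6$. Each round multiplies the expression in parentheses by $3(1-\alpha/3)^Q-2<-1$.
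- Otherwise $a<6$ and $a\beta>16$. Use $f=\frac12(\lambda-\frac12)(\theta-\frac a8)$. The iterates alternate between $(0,0)$ and $(a/4,1)$, with primal gradient norm $1/4$.

None of these runs reaches a $\delta$-stationary point. We may therefore assume that the schedule is nonincreasing and $a_0\hat\beta\le16$.

We will choose absolute constants in this order: a small $B>0$, a large $C_1$, and the upper bound on $\delta$. Define
$$a_*=C_1\hat\beta/M,\qquad t_0=\min\{t:c_t<8\delta\},\qquad t_1=\min\{t:a_t\le a_*\}.$$
The instance is a sum of two components on disjoint coordinates. We specify their starting points, which are then translated to the origin. Write $[x]_u^v$ for the projection of $x$ onto $[u,v]$.

**Step 2: the rounds after $t_1$.** Suppose that $t_1<\infty$. Let $U'(w)=-[w]_0^{2\delta}$ for $w\le1/(8\delta)$. Beyond that point, let $U'$ rise to zero with slope 1 and stay there. The total drop of $U$ is at most $1/3$.

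Give this coordinate to a party that always makes $P$ updates, and start it at
$$2\delta\prod_{t<t_1}(1+\alpha_t)^{-P}.$$
It reaches $2\delta$ exactly at round $t_1$. Afterwards it advances by at most $2\delta P\alpha_{t_1}$ per round. Its gradient norm therefore equals $2\delta$ for at least $1/(20P\alpha_{t_1}\delta^2)$ rounds.

Since $Q\alpha_{t_1}\le\min\{a_*,16/\hat\beta\}$, this is the claimed bound. It remains to build a component with $R_t>\delta$ for all $t<t_1$. If $t_1=\infty$, that component alone suffices.

If $\beta>1/(8\delta)$, then $a_0\le128\delta\le a_*$ for large $C_1$, so $t_1=0$. Assume from now on that $t_1>0$, and hence that $\beta\le1/(8\delta)$.

**Step 3: the rounds before $t_0$.** If $c_t\ge8\delta$, $\lambda_t\le1/4$ and $\Gamma(\theta_{t+1})\le2\delta$, then
$$\lambda_{t+1}\le\tfrac14(1-\beta c_t)_++2\beta\delta\le\tfrac14.\tag{9}$$
If $t_0=\infty$, the function $f=2\delta\lambda$ therefore has $R_t=2\delta$ forever. Assume that $t_0<\infty$.

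For a number $k\in[0,B]$ chosen in Step 4, define
$$f_0(x,\lambda)=B(\lambda-\tfrac12)x-H(x),\qquad H(0)=0,\qquad H'(x)=[kx]_{-B/4}^{B/4}.$$
Then $\max_\lambda f_0\ge0$. Fix smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ such that:

- $\chi_1=1$ on $(-\infty,1]$ and $\chi_1=0$ on $[2,\infty)$;
- $\chi_2$ has compact support and equals 1 on $[-2,0]$.

On a new coordinate $w$, let $W'(w)=-[w/2]_0^{1/8}$ for $w\le2$. Let $W'$ rise linearly to zero at $9/4$ and stay there. The component is
$$f_1(x,w,\lambda)=f_0(x,\lambda)+W(w)+\chi_1(w)\chi_2(x)\big(2\delta\lambda-f_0(x,\lambda)\big).$$
The last term, its gradient and the Lipschitz constant of its gradient are all $O(B+\delta)$. The drop of $W$ is at most $9/32$. Thus $f_1+U$ satisfies Definition 1 from any start with $x=-1$ and $w\in[0,2]$.

Give $x$ and $w$ to separate parties. The owner of $w$ always makes $P$ updates, and so does the owner of $x$ before round $t_0$. We have $\partial_wf_1\le0$ everywhere and $\partial_wf_1\le-1/16$ on $[1,2]$.

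Start at $x_0=-1$. The value $w_{t_0}$ depends continuously on $w_0$. It is 0 when $w_0=0$ and at least 2 when $w_0=2$. Choose $w_0$ so that $w_{t_0}=2$.

While $w_t\le1$, the coordinate $x$ does not move. The remaining rounds before $t_0$ have $\sum P\alpha_t\le16$, so $x$ moves by at most $12B<1$ and stays in $[-2,0]$. There $\partial_\lambda f_1\le2\delta$, and (9) gives $\lambda_t\le1/4$ for all $t\le t_0$.

For $t<t_0$, the dual residual is $2\delta$ if $w_t\le1$. Otherwise the primal residual is at least $1/16$. From round $t_0$ on, $w_t\ge2$, so $(x,\lambda)$ evolves according to $f_0$ alone.

**Step 4: the rounds $t_0\le t<t_1$.** In these rounds, $\tau_t=\sqrt{a_t/\beta}$ is nonincreasing and lies between
$$\tau_-=\sqrt{a_*/\beta}\qquad\text{and}\qquad\tau_+=4/\sqrt{\beta\hat\beta}.$$
For $\tau$ in this interval, put
$$z=(X,Y)=(x/\tau,\lambda-\tfrac12),\qquad \omega=\beta B\tau\le4B\tau/\tau_+.$$
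We choose the perturbation as follows.

- If $\rho^2\ge\delta$, use switching. Set $k=0$, $P'=\max\{P,\lceil Q/2\rceil\}$ and $s=1-P'/Q\in[\rho/3,1/2]$. The owner of $x$ makes $P'$ updates when $XY>0$, and $Q$ otherwise. Then $s\tau_-\ge\delta\sqrt{C_1/18}$.
- If $\rho^2<\delta$, use curvature. Set $k=B\beta/(8\hat\beta)$ and $s(\tau)=k\tau/B\le1/2$. The owner always makes $Q$ updates. Then $s(\tau_-)\tau_-\ge C_1\delta/16$.

In both cases, $s$ is nondecreasing in $\tau$ and $s(\tau_-)\tau_-\ge C_2\delta$, where $C_2\to\infty$ as $C_1\to\infty$. Define
$$\vartheta(\tau)=\tfrac12\Big(\frac\tau{\tau_+}+\frac{\tau_-}\tau\Big)\le1,\qquad\sigma=s\vartheta.$$
The two terms of $\vartheta$ give, respectively,
$$s\omega\le8B\sigma,\qquad \beta c_t\le\frac{16}{BC_2}\,\sigma\omega.\tag{10}$$

We next make the potential monotone in $\tau$. At fixed $(x,\lambda)$, the form $E_\omega=x^2/\tau^2+Y^2-\beta BxY$ is nonincreasing in $\tau$. Also $|\tau\partial_\tau\varphi|\le1$ and $|\tau\sigma'|\le2\vartheta$. Hence $\tau\partial_\tau V_{\omega,\sigma}\le C_3\vartheta$ for an absolute $C_3$, and
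$$\tilde V(x,\lambda;\tau)=V_{\omega,\sigma}(z)-C_3\int_{\tau_-}^{\tau}\vartheta(u)\frac{du}u$$
is nonincreasing in $\tau$. The integral is at most 1. Thus $|\tilde V-\log\|z\||\le C_0$, where $C_0$ is independent of $B$ and $C_1$.

We claim that
$$\tilde V(x_t,\lambda_t;\tau_t)\ge\log\tfrac14-C_0\qquad(t_0\le t<t_1).\tag{11}$$
This implies $\|z_t\|\ge\zeta:=e^{-2C_0}/4$. The claim holds at $t_0$ because $\lambda_{t_0}\le1/4$.

Assume (11) at round $t$, and let $z'$ be the next iterate expressed with the same $\tau_t$. If $\|z'\|\ge1/4$, its potential satisfies the bound directly.

If $\|z'\|<1/4$, the dual projection is inactive. Each local step is
$$X\leftarrow X+\frac\omega Q\big([sX]_{-1/4}^{1/4}-Y\big).$$
The whole round moves $X$ by at most $\omega$, so the clipping is inactive too. Together with $Y'=Y+\omega X'-\beta c_t\lambda_t$, this gives
$$z'=S_\omega z_t+s\omega(b(z_t),0)+O(s\omega^2+\beta c_t).$$
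Choose $B$ small and then $C_1$ large. By (10), we have $s\omega\le\xi\sigma$, and the error is at most $\xi\zeta\sigma\omega$. Lemma 5 shows that the potential does not decrease.

In either case, replacing $\tau_t$ by $\tau_{t+1}$ cannot decrease the potential. This proves (11).

Finally, suppose that $R_t\le\delta$ in one of these rounds. The primal residual gives $|Y|\le1/4+\delta/B\le3/8$. The dual residual then gives $|Bx|\le\delta$. Therefore
$$|X|\le\frac{\delta}{B\tau_-}\le\frac1{BC_2},\qquad |Y|\le\frac\delta B+|X|.$$
For large $C_1$ and small $\delta$, this contradicts $\|z_t\|\ge\zeta$. ∎

## Appendix C: Proofs of Theorem 2 and the Corollaries

For small $\kappa$, Lemmas 3 and 4 give $\mathcal D+\mathcal V\le C$ for every $T>N$. Since $\lambda_t=\Pi(\lambda_t+n_t)$ and $\Pi$ is nonexpansive,
$$R_t\le\|g_t\|+\tfrac32\|v_t\|/\beta+\sqrt2\,c\qquad(t\ge1).$$
Thus $R_t>\delta$ implies $\|g_t\|>\delta/4$ or $\|v_t\|>\beta\delta/6$. By Lemma 1, the number of such rounds is at most
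$$1+\frac C{P\alpha\delta^2}+\frac C{\beta\delta^2}=O\Big(\frac{QM}{P\beta\delta^2}\Big).$$
This proves Theorem 2.

For Corollary 1, a finite worst case on $\mathcal F$ requires $\beta<2$, so the maximum in Theorem 1 is at least $M/2$. On $\mathcal F_L$, that maximum is at least $\sqrt M$ for every $\beta$. Theorem 2 matches both bounds.

For Corollary 2, the normalized displacement of block $k$ is $-a(g_t^k+e^k)$, with $\|e^k\|\le2a\|g_t^k\|$. Lemma 1 therefore holds with $P=Q$. The rest of the proof uses the primal update only through that lemma. ∎

## Appendix D: Proof of Theorem 3

Constants in this appendix may depend on $Q$ and the schedule. Since $D\ge0$, the second multiplier is always zero. Write $\lambda$ for the first.

**The solution.** Let $\theta^*>0$ solve $D(\theta^*)=\varepsilon$, so that $\theta^*<0.1$. As $L'(0)=-1/8$ and $L''\le11/16$, we have $L'(\theta^*)<0$. Put $B=D'(\theta^*)>0$ and $\lambda^*=-L'(\theta^*)/B>0$. By strict convexity, $(\theta^*,\lambda^*)$ is the unique KKT point.

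The Jacobian of $(L'+\lambda D',D-\varepsilon)$ at this point has determinant $-B^2\ne0$. Along any sequence whose residual tends to zero, $D\le\varepsilon+o(1)$, so $\theta$ is bounded. The multiplier is bounded too. Otherwise a subsequence would have $\lambda\to\infty$ and $|\theta|\to\theta^*$, making $L'+\lambda D'$ unbounded. Consequently, for some $c'>0$,
$$R_t\ge c'\min\{1,\|(\theta_t-\theta^*,\lambda_t-\lambda^*)\|\}.\tag{12}$$

**Local dynamics.** Put
$$\tau_t=\sqrt{a_t/\beta},\qquad \omega_t=\beta B\tau_t,\qquad z_t=\big((\theta_t-\theta^*)/\tau_t,\ \lambda_t-\lambda^*\big).$$
The assumptions give $\omega_t\to0$, $\sum\omega_t=\infty$ and $c_t+1/t=o(\omega_t)$.

On any fixed disc in the $z$-plane, $\partial_\theta f=BY+O(\tau_t)$ and $D-\varepsilon=B\tau_tX+O(\tau_t^2)$, in the $C^1$ norm. A round with $q$ updates and inactive projection is therefore the map
$$z\mapsto S_{\omega_t}z+(1-q/Q)\,\omega_t(Y,0)+o(\omega_t),\tag{13}$$
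again in the $C^1$ norm.

Let $s=\lfloor Q/2\rfloor/Q$. The *switching rule* for a vector $(X,Y)$ uses $\lceil Q/2\rceil$ updates if $XY>0$, and $Q$ otherwise. We apply Lemma 5 with $\sigma=s$. Replacing $\omega_t$ by $\omega_{t+1}$ changes its potential by $o(\omega_t)$. Fix a sufficiently large round $t_0$.

**Escape.** We claim that some run has $\|z_t\|\ge\lambda^*/2$ at some $t\ge t_0$. Suppose not, and consider the run that always makes $Q$ updates.

Its primal gradient is nonzero in some round $t_1\ge t_0$. Otherwise $\theta_t$ would be constant from $t_0$ on, and $\tau_t\to0$ would force it to equal $\theta^*$. Then $\lambda_t=\lambda^*$ in all these rounds, contradicting $\lambda_{t+1}=(1-\beta c_t)\lambda^*$.

Making $Q$ or $Q-1$ updates in round $t_1$ produces two different states. Continue both runs with the same counts, chosen by the switching rule for their difference. Both runs stay in the disc by assumption. By (13) and the mean value theorem, their difference satisfies Lemma 5. Its potential increases by at least $\xi s\omega_t/2$ per round, so the difference is unbounded. This is a contradiction.

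**No return.** Take a run that escapes, and from then on apply the switching rule to $z_t$ itself.

Suppose that $\|z_{t+1}\|<\lambda^*/2$. The projection is inactive, and inverting the dual step gives $\lambda_t=\lambda_{t+1}+o(1)$. Thus $f(\cdot,\lambda_t)$ has uniformly bounded second derivative. Tracing the local steps backward gives $|\theta_t-\theta_{t+1}|=O(\alpha_t)=o(\tau_t)$. Hence $\|z_t\|\le\lambda^*$, and (13) applies.

The induction used for (11), with radius $\lambda^*/2$ in place of $1/4$, now keeps $\|z_t\|$ above a positive constant. By (12), $R_t=\Omega(\tau_t)=\Omega(t^{-p/2})$. ∎
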